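# Exact Station Placement in Regions of Bounded Area

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice of railway stations among given sites, where each station serves the settlements within a common radius. Suppose that the settlements fit into $A$ disks of that radius. We prove that maximum coverage with $k$ stations and minimum-cost coverage can then be solved exactly in $N^{O(A)}$ time, where $N$ is the number of settlements and sites. Nothing is assumed about the tracks, or about the number and spacing of the stations. In particular, weighted unit disk cover is polynomial in a square of constant size. On straight tracks whose end stations serve no settlement, only the settlements within reach of two or more tracks need to be counted in $A$. The exponent is optimal up to a constant factor under the Exponential Time Hypothesis.

**Keywords:** Station location, unit disk cover, dynamic programming.

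## 1 Models and Problems

Placing stations along one straight track is easy, since every settlement can be served from an interval of the track. The problem becomes difficult where several tracks are within reach of the same people, as in a town or around a junction. Kranakis, Penna, Schlude, Taylor and Widmayer [10] solved some cases of this kind, as a step towards characterizing the instances that have efficient exact algorithms. We show that every such place of bounded size can be handled in polynomial time, however its tracks are laid out. The setting is as follows.

**Input:** A set $P$ of $n$ settlements and a set $C$ of $m$ sites in the Euclidean plane. Each settlement $p$ has a *demand* $d_p$ and each site $s$ has a *cost* $b_s$. Both are nonnegative integers.

**Solution:** A set $S\subseteq C$ of stations.

**Single radius.** A station $s$ *covers* the settlements in the closed disk $D(s)$ of radius $R$ around it. We take $R=1$ throughout. The *gain* of $S$ is the total demand of the covered settlements, and its *cost* is $b(S)=\sum_{s\in S}b_s$. We put $N=n+m$ and count arithmetic operations at unit cost.

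This model includes free placement along straight tracks at a uniform cost. It suffices to take as sites the endpoints of the intervals in which the disks $D(p)$ meet the tracks.

**Two optimization problems.**

- MAX GAIN: given $k$, find at most $k$ stations with the largest gain.
- MIN COST: find the cheapest set of stations that covers $P$. This is *weighted unit disk cover*. With unit costs it is the MIN STATION problem of [10].

A pair (cost, gain) *dominates* another if its cost is no larger and its gain is no smaller. The *trade-off curve* of an instance lists the attainable pairs that no other attainable pair dominates, with a solution for each. It has at most
$$W=1+\min\Big\{\sum_p d_p,\ \sum_s b_s\Big\}$$
entries. Both problems can be read off this curve, using unit costs for MAX GAIN and unit demands for MIN COST. In both cases $W\le N+1$.

**Extent.** The *extent* of a point set is the least number of unit disks, centered anywhere, that cover it. Up to a constant factor, this is the area within distance 1 of the set.

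Small extent does not mean few stations. Put $n$ sites on a short horizontal segment, and put a settlement at distance exactly 1 above each. The extent is 1, but all $n$ sites are needed. This example also encodes the knapsack problem, which explains why $W$ appears in our bounds for the whole curve.

### 1.1 Previous Work

Station placement on general networks is NP-hard [9]. A single straight track can be solved by dynamic programming [10, 17]. For two parallel tracks, [10] gives exact algorithms when consecutive stations must keep a minimum distance, and when all settlements lie between the tracks. Mammana, Mecke and Wagner [12] treat two lines that cross at a sufficiently large angle.

Without tracks, exact polynomial algorithms for weighted unit disk cover are known in special positions. Examples are points inside a strip with centers outside it [1], centers on a line [16], and domination among points in convex position [18]. In general, Marx and Pilipczuk [13] find the best $k$ disks in $N^{O(\sqrt k)}$ time. By the example above, this is not polynomial at bounded extent. The unweighted problem has an approximation scheme [15], and it is NP-hard even in a thin strip of unbounded length [7]. For axis-parallel unit *squares*, bounded regions can be solved exactly [6, 3].

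The closest work is that of Li and Jin [11]. The main part of their approximation scheme for weighted unit disk cover is a $(1+\varepsilon)$-approximation in a square of side $1/\varepsilon$, with running time $N^{O(1/\varepsilon^9)}$. They observe that, once a few disks are fixed, each remaining disk matters along at most two arcs. Extending [1], they run one dynamic program along many chains of arcs at once. To make the orders of these chains consistent they buy extra disks, so the result is approximate. We also sweep many chains at once, but we prove that no extra disk is needed. We know of no earlier exact polynomial algorithm for squares of arbitrary constant size, even with unit costs.

Our proof uses Edelsbrunner's decomposition of a union of disks [5], the left-to-right order of Guibas and Yao [8], and the classical device of averaging over directions.

### 1.2 Our Results

In Sect. 2 we describe a dynamic program that remembers a bounded number of stations and a simple set of settlements already dealt with. In Sect. 3 we prove that it is exact, which gives our main result:

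- If $P$ has extent $A$, then MAX GAIN and MIN COST can be solved in $N^{O(A)}$ time (Theorem 4).

The idea is the following. When many stations share a small area, most of their Voronoi regions are thin needles, and such a station matters only at the two ends of its needle. Needles that face each other must be processed together. A chain of these dependencies could wind around and obstruct every sweep. We show, however, that changes of direction along the chains can be charged to area. For a random direction there are therefore only $O(A)$ obstructions in expectation, and the dynamic program can remember them all.

In Sect. 4 we return to straight tracks whose ends serve no settlement. There it is enough that the settlements reaching *two or more* tracks have extent $A$. The rest of the instance may be arbitrarily large.

In Sect. 5 we prove that, with prescribed sites, no algorithm runs in $f(A)N^{o(A)}$ time unless the Exponential Time Hypothesis (ETH) fails. This holds even with unit costs and demands.

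## 2 Dynamic Programming

Let $A\ge1$ be the extent of $P$. Take a grid of half-open squares of side $1/3$, and call a square a *cell* if it contains a settlement. There are at least $A$ and at most $O(A)$ cells, so the algorithm knows $A$ up to a constant factor.

Fix one settlement in each cell as its *anchor*. For a segment $\sigma$, let $\mathsf{cross}(\sigma)$ be the set of settlements $p$ such that $\sigma$ properly crosses the segment from $p$ to the anchor of its cell. We write $\triangle$ for symmetric difference.

**Definition 1** *A set $X\subseteq P$ is* $\tau$-simple *if*
$$X=Y\,\triangle\,\Big(L\cap\big(\mathsf{cross}(\sigma_1)\triangle\cdots\triangle\,\mathsf{cross}(\sigma_j)\big)\Big)$$
*for some $j\le\tau$ segments, where each of $Y$ and $L$ consists of all the settlements in some set of cells.*

Whether $\sigma$ properly crosses a given segment depends on the signs of four polynomials of degree at most two in the four coordinates of $\sigma$. A family of $O(n)$ polynomials of bounded degree in a fixed number of variables has $n^{O(1)}$ sign vectors, and these can be listed in polynomial time [2]. Hence the $\tau$-simple sets can be listed in $2^{O(A)}N^{O(\tau)}$ time.

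**Definition 2 (Schedule)** *A* state *is a pair $(X,Q)$, where $X$ is $\tau$-simple and $Q\subseteq C$ has at most $\tau$ elements. A* schedule of width $\tau$ *is a sequence of states*
$$(X_0,Q_0)=(\emptyset,\emptyset),\ (X_1,Q_1),\ \dots,\ (X_r,Q_r)$$
*with $X_{j-1}\subsetneq X_j$. Step $j$ costs $b(Q_j\setminus Q_{j-1})$ and gains the demand of the settlements in $X_j\setminus X_{j-1}$ that $Q_j$ covers. The cost and gain of the schedule are the sums over its steps.*

**Lemma 3** *Every schedule is dominated by the solution $\bigcup_j Q_j$. The undominated pairs among the schedules of width $\tau$ and cost at most $b(C)$ can be computed, with a schedule for each, in $W^{O(1)}2^{O(A)}N^{O(\tau)}$ time.*

PROOF. A schedule pays for every station of $\bigcup_jQ_j$ at least once. It counts a settlement at most once, and only if that settlement is covered. This proves the first claim.

For the second, process the states by increasing $|X|$. For each state, keep the undominated pairs of cost at most $b(C)$ among the schedules ending there. There are at most $W$ such pairs. They are found by adding one step to the pairs stored at the earlier states. □

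## 3 Arbitrary Sites in a Bounded Area

**Theorem 4** *If $P$ has extent $A\ge1$, its trade-off curve can be computed in $W^{O(1)}N^{O(A)}$ time. In particular, MAX GAIN and MIN COST can be solved in $N^{O(A)}$ time.*

By Lemma 3, it suffices to show that every solution $S$ is dominated by a schedule of width $O(A)$. The constructions below serve only to prove this. The algorithm does not carry them out.

We may assume that $S$ is nonempty and that each of its stations covers a settlement. Enlarge the radius slightly and rescale it to 1. This changes neither the coverage relation nor the simple sets, and it leaves no settlement on the boundary of a disk. Small movements of the stations are now harmless, so we assume that:

- no three stations are collinear and no four are cocircular;
- no two are at distance 2, and no three lie on a unit circle.

The cells still have diameter less than $1/2$. The union $U=\bigcup_{s\in S}D(s)$ lies in $A$ disks of radius 3, so its area is $O(A)$.

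### 3.1 The Covered Region

Let $\delta(z)$ be the distance from a point $z$ to $S$. Let $V_s$ be the set of points of $D(s)$ that have $s$ as a nearest station. The sets $V_s$ are convex, have disjoint interiors, and lie in $U$.

An *edge* is a segment $ss'$ between two stations with $V_s\cap V_{s'}\neq\emptyset$. An *inner triangle* is a Delaunay triangle of $S$ with circumradius less than 1. A *spoke* joins a point of $\partial U$ to a nearest station.

A *corner* is a point $q\in\partial U$ with two nearest stations $s,s'$. Its *corner triangle* is $sqs'$, with *base* $ss'$. The corners cut $\partial U$ into circular arcs, and the spokes to one arc form a *sector*.

The next lemma is the planar case of the decomposition in [5]. We include a proof for completeness.

**Lemma 5** *The inner triangles, corner triangles and sectors have disjoint interiors and union $U$. Each is covered by the disks of its own stations. Edges and spokes meet only at their endpoints. On each side of an edge lies an inner triangle or a corner triangle.*

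PROOF. For a point $z$, define a convex set $T(z)$ as follows.

- If $\delta(z)<1$, it is the convex hull of the stations nearest to $z$. This is a station, an edge or an inner triangle.
- If $\delta(z)=1$, it is the convex hull of these stations and $z$. This is a spoke or a corner triangle.
- If $\delta(z)>1$, it is $\{z\}$.

By general position, every edge occurs in the first case.

For a point $x$, put $g_x(z)=\min\{1,\delta(z)^2\}-|x-z|^2$. This is the minimum of the concave function $1-|x-z|^2$ and the affine functions $|z-s|^2-|x-z|^2$. Their gradients in $z$ are $2(x-z)$ and $2(x-s)$. So $z$ maximizes $g_x$ exactly when $0$ is a convex combination of the active gradients, that is, when $x\in T(z)$.

A maximum exists, so the sets $T(z)$ cover the plane. For $z\ne z'$, the difference $g_x(z)-g_x(z')$ is a nonconstant affine function of $x$. It is nonnegative on $T(z)$ and nonpositive on $T(z')$, and on either set it vanishes exactly on $T(z)\cap T(z')$. Thus the two sets meet, if at all, in a common face contained in a line.

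Next let $\delta(z)\le1$ and $x\in T(z)$. Then $x-z$ is a nonnegative combination, with coefficient sum at most 1, of the vectors $s-z$ to the nearest stations. One of these stations therefore satisfies $(x-z)\cdot(s-z)\ge|x-z|^2$. This gives $|x-s|\le\delta(z)\le1$.

Finally, follow the segment $V_s\cap V_{s'}$ in either direction. It ends at the circumcenter of an inner triangle or at a corner. The corresponding triangle lies on the side of $ss'$ towards which we moved. □

Given a threshold $\lambda\in[1/4,1/2]$, call an edge *long* if its length is at least $\lambda$, and *short* otherwise. An inner triangle is *odd* if it has one or three long sides. It is *thin* if it has two, and then its *width* is the length of its short side.

**Lemma 6** *For some $\lambda$, there are $O(A)$ odd triangles, and the thin triangles have total width $O(A)$.*

PROOF. Consider an inner triangle with sides $\ell_1\ge\ell_2\ge\ell_3$, where $\ell_1\ge1/4$. Then $\ell_2\ge1/8$. Since the circumradius is less than 1, the area is at least $\ell_1\ell_2\ell_3/4\ge\ell_3/128$. Hence the values $\ell_3$ of all such triangles sum to $O(A)$. This bounds the total width for every $\lambda$.

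For a uniformly random $\lambda$, such a triangle is odd with probability at most $4(\ell_1-\ell_2)+4\ell_3\le8\ell_3$. The expected number of odd triangles is thus $O(A)$. □

Fix such a $\lambda$. For an edge $e$, put $\beta(e)=\arccos(|e|/2)$. This angle is small when the disks at the ends of $e$ barely overlap.

**Fact 7**

1. *The disks at the ends of $e$ cover all points within distance $\beta(e)/2$ of $e$.*
2. *The long sides $e,e'$ of a thin triangle of width $w$ form an angle of at most $5w$, and $|\beta(e)-\beta(e')|\le w$.*
3. *A corner triangle with a long base $e$ has area at least $\beta(e)/16$.*

PROOF. We have $(|e|/2)^2+\sin^2\beta(e)=1$ and $\sin\beta(e)\ge\beta(e)/2$. This gives (1). It also gives (3), because the area in question is $(|e|/2)\sin\beta(e)$.

In (2), the angle $\gamma$ between $e$ and $e'$ is the smallest angle of the triangle, so $\gamma\le\pi/3$. The circumdiameter is at least $1/4$, so $\sin\gamma\le4w$. Hence $\gamma\le5w$.

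Since the circumradius is less than 1, the three vertices lie on a unit sphere in space. On that sphere the ends of $e$ are at geodesic distance $\pi-2\beta(e)$. The triangle inequality gives $|\beta(e)-\beta(e')|\le\arcsin(w/2)\le w$. □

Gluing thin triangles along their long sides produces maximal sequences, which we call *strips*. If a strip is cyclic, open it at an arbitrary long edge.

Traverse each strip and cut it into *blocks* as follows. A block $B$ starts at a long edge $e_B$. It takes successive triangles until their total width $w_B$ is at least $\beta(e_B)/2$, or until the strip ends. The *owners* of $B$ are the ends of $e_B$ and the vertices of its last triangle.

**Lemma 8** *Every block is covered by the disks of its at most five owners. Moreover, $\sum_B(\beta(e_B)+w_B)=O(A)$.*

PROOF. In passing from one long edge of a strip to the next, one end stays fixed and the other moves by the width of the triangle. So every triangle of $B$ but the last has its vertices within distance $\beta(e_B)/2$ of $e_B$. The first claim follows from convexity and Fact 7(1).

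Lemma 6 bounds $\sum_B w_B$. It therefore also bounds the sum of $\beta(e_B)$ over the blocks with $w_B\ge\beta(e_B)/2$. Any other block is the last of its strip. If $e$ is its final edge, then $\beta(e_B)\le w_B+\beta(e)$ by Fact 7(2). It remains to sum $\beta(e)$ over the final edges of the strips.

If the strip is not cyclic, an odd triangle or a corner triangle lies beyond $e$. The first case occurs $O(A)$ times, and $\beta(e)<\pi/2$. The second case contributes $O(A)$ in total, by Fact 7(3).

We claim that a cyclic strip has total width at least $1/8$, so that there are only $O(A)$ such strips. Otherwise, let $ss'$ be one of its long edges. Every long edge of the strip then has one end at distance less than $1/8$ from $s$, and the other at distance less than $1/8$ from $s'$. All these edges cross the perpendicular bisector of $ss'$. Moving along this line in a fixed direction, we pass through the triangles of the strip in turn and return to $ss'$. This is impossible. □

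### 3.2 Choosing the Vertical Direction

So far nothing depends on the coordinate axes. Now choose a vertical direction. A *tip* is a point of $\partial U$ that is the leftmost or rightmost point of its disk. The *events* are the corners and the tips. We exclude the finitely many directions for which an edge is horizontal, a corner is a tip, or two events have the same abscissa.

From each event, draw vertical walls upward and downward through the complement of $U$, as far as possible. The walls cut the complement into curved trapezoids. The bottom of a trapezoid lies on one upper semicircle and its top on one lower semicircle, unless the trapezoid is unbounded in that direction.

In each trapezoid choose a vertical segment through the interior, from bottom to top. Extend it by the spokes at its ends, and call the resulting curve a *link*. A link is strictly monotone in $y$. Each of its ends is a station or one of the symbols $-\infty,+\infty$.

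By Lemma 5, links and edges meet only at stations. We call the faces of the subdivision they form *tiles*. To identify the tiles, attach to each trapezoid the spokes to its top and bottom. Its link cuts this region into two halves. Apart from the two outermost halves, each half ends at the abscissa of a unique event, and the halves of one event belong to one tile. This gives the following list.

1. Inner triangles.
2. One *corner tile* for each corner $q$, containing its corner triangle $sqs'$. There are two kinds.
   - The corner is *straight* if $q$ lies between $s$ and $s'$ in height. Then no wall leaves $q$, and one trapezoid ends there. The tile is bounded by $ss'$ and a link joining $s$ and $s'$.
   - Otherwise the corner is *bent*. One wall leaves $q$ and separates two trapezoids. The tile is bounded by $ss'$ and two links, which join $s$ and $s'$ to a common upper end or a common lower end.
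3. One tile for each tip, bounded by three links.
4. Two half-planes, each bounded by one link.

The *owners* of a tile are the stations at the ends of its sides. By Lemma 5, they cover its intersection with $U$.

A long edge $e$ is *flat* if its angle with the horizontal is at most $10\beta(e)$. If some triangle of a block has a flat side, we *merge* the block into a single tile and delete its internal long edges. The owners of this tile are those of the block. They cover it by Lemma 8.

The links and the remaining long edges are called *rungs*. Every tile has at most three rungs and at most five owners. Its owners include all stations at the ends of its rungs.

**Definition 9** *A tile is* regular *if it is a corner tile or an unmerged thin triangle, it has exactly two rungs, neither of them is flat, and they have the same upper end or the same lower end. Every other tile that has a rung is* irregular.

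*A station $s$ is* turning *if $V_s$ contains points $z,z'$ at distance at least $0.9$ from $s$, both above $s$ or both below $s$, with $\angle zsz'\ge90^\circ$. A station is* special *if it is turning or owns an irregular tile. Otherwise it is* ordinary.

Near the common end of its two rungs, a regular tile lies between them. So it has a *left rung* and a *right rung*.

**Lemma 10** *For some vertical direction there are $O(A)$ irregular tiles and $O(A)$ special stations.*

PROOF. Choose the direction uniformly at random. There are two half-planes and $O(A)$ odd triangles. We bound the expected number of each of the other kinds.

*Tips.* The expected number of tips is the length of $\partial U$ divided by $\pi$. This length is twice the total area of the sectors, so it is $O(A)$.

*Merged blocks.* By Fact 7(2), every long edge $e$ of a block $B$ has $\beta(e)\le\beta(e_B)+w_B$, and its direction is within $5w_B$ of that of $e_B$. If $e$ is flat, then $e_B$ is within angle $10\beta(e_B)+15w_B$ of the horizontal. By Lemma 8, the probabilities of these events sum to $O(A)$.

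*Unmerged thin triangles.* Such a triangle is irregular only if the horizontal line through the common end of its long sides separates them. For width $w$ this has probability at most $5w/\pi$. By Lemma 6 the sum is $O(A)$.

*Corner tiles with a short base.* The angle $\gamma$ between the two spokes is less than $\pi/3$, and the corner triangle has area $(\sin\gamma)/2$. The tile is irregular only if the corner is straight. This has probability $\gamma/\pi$, which is at most a constant times the area.

*Corner tiles with a long base $e$.* Both spokes form the angle $\beta(e)$ with $e$. If $e$ is not flat, the corner is therefore straight and the tile is regular. The probability that $e$ is flat is $O(\beta(e))$. By Fact 7(3), this is again at most a constant times the area of the corner triangle. The areas of all corner triangles sum to $O(A)$.

*Turning stations.* Let $a_s$ be the area of $V_s$. We show that $s$ is turning with probability $O(a_s)$, and we may assume $a_s<1/10$. Call a point of $V_s$ *far* if its distance from $s$ is at least $0.9$. By convexity, any two far points satisfy
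$$\sin\angle zsz'\le 2a_s/0.81.$$
So all lines from $s$ to far points are within angle $3a_s$ of one fixed line. Suppose that this line forms an angle greater than $3a_s$ with the horizontal. Then the far points above $s$ lie in a cone of opening $6a_s<\pi/2$, and so do those below $s$. Hence $s$ is not turning. This proves the bound, and $\sum_s a_s=O(A)$.

The total expected number of irregular tiles and turning stations is thus $O(A)$, and some direction achieves this bound. Each irregular tile has at most five owners. □

Fix such a direction. The next lemma says that an ordinary station is used in at most two places, one above it and one below it.

**Lemma 11** *Let $s$ be ordinary. List the rungs that leave $s$ upward in angular order, from left to right. Any two consecutive ones are the two rungs of a regular tile. The same holds for the rungs that leave $s$ downward.*

PROOF. Every rung at $s$ has regular tiles on both sides, since otherwise $s$ would own an irregular tile. In particular, no rung at $s$ is flat.

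Each rung at $s$ has a *witness* $z\in V_s$ with three properties:

- $|z-s|\ge0.9$;
- the direction of $sz$ is within $9^\circ$ of the direction in which the rung leaves $s$;
- these two directions both point upward or both point downward.

For a link, take the far end of its spoke. For an edge $e=ss'$, take any $z\in V_s\cap V_{s'}$. Since $e$ is not flat, $\beta(e)<9^\circ$. We have $\cos\beta(e)\le|z-s|\le1$ and $\angle zss'\le\beta(e)$. The angle of $e$ with the horizontal exceeds $\beta(e)$, so all three properties hold.

Let $st$ be a short edge and $z$ a witness. From $|z-t|\ge|z-s|$ we get
$$\cos\angle zst\le\frac{|t-s|}{2|z-s|}<\frac{0.5}{1.8},$$
so $\angle zst>70^\circ$. Thus a short edge at $s$ forms an angle of more than $60^\circ$ with every rung at $s$.

Now let $e,e'$ be consecutive upward rungs. Since $s$ is not turning, their angle is less than $90^\circ+18^\circ$. So no short edge lies between them. The regular tile to the right of $e$ has a second side at $s$, which comes no later than $e'$ in the angular order. This side is not a short edge, so it is a rung, and it must be $e'$. The downward case is symmetric. □

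### 3.3 Ordering the Tiles

For a set $\Pi$ of tiles, a *boundary rung* is a rung with a tile of $\Pi$ on exactly one side.

**Lemma 12** *The regular and irregular tiles can be ordered so that every initial part $\Pi$ has $O(A)$ boundary rungs, and only $O(A)$ stations own both a listed tile in $\Pi$ and a listed tile outside $\Pi$.*

PROOF. Consider the rungs of the regular tiles. At each ordinary station that has both upward and downward rungs, choose one of each kind and join them. This partitions the rungs into paths that are strictly monotone in $y$. With their endpoints removed, these paths are pairwise disjoint graphs of continuous functions $x(y)$ on open intervals.

Write $\rho\prec\rho'$ if the intervals of two paths overlap and $\rho$ is to the left of $\rho'$ there. As in [8], this relation is acyclic. Indeed, by disjointness it has no cycle of length two. In a shortest cycle, take a path whose interval has the lowest upper end. This path, its predecessor and its successor all meet a common horizontal line. So the predecessor is to the left of the successor, and the cycle can be shortened.

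Number the paths consistently with $\prec$. The *rank* of a rung is the number of its path. The left rung of a regular tile has smaller rank than its right rung.

List the irregular tiles first. Then list the regular tiles by the rank of their left rung, breaking ties arbitrarily. Let $\Pi$ be an initial part of this list.

A *band* is a maximal sequence of regular tiles in which the right rung of each is the left rung of the next. Ranks increase along a band. Hence a band is not cyclic, and it starts at a rung of an irregular tile. By Lemma 10 there are $O(A)$ bands. The set $\Pi$ meets each band in an initial part. Apart from the $O(A)$ rungs of irregular tiles, it therefore has at most one boundary rung per band.

There are $O(A)$ special stations. To finish, we show that an ordinary station $s$ that owns listed tiles both inside and outside $\Pi$ is an end of a boundary rung. The listed tiles owned by $s$ are regular, and they are exactly the tiles next to its rungs.

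Suppose that no rung at $s$ is a boundary rung. By Lemma 11, the tiles next to its upward rungs are all inside $\Pi$ or all outside. The same holds for its downward rungs. So both groups are nonempty, one is inside, and the other is outside.

Let $e,e'$ be the rungs joined at $s$, with $e$ belonging to the inside group. They have the same rank $r$. The tile to the right of $e$ is in $\Pi$, and its left rung has rank $r$. The tile to the left of $e'$ is outside $\Pi$, yet its left rung has rank less than $r$. This contradicts the order. □

PROOF OF THEOREM 4. Translate $S$ and its tiles by a tiny generic vector. Then no settlement lies on an edge or a link, and no segment from a settlement to its anchor passes through a station or a bend of a link.

Call a cell *full* if it contains a point within distance $1/2$ of some station. That station covers the whole cell, and we make it the owner of the cell. A cell that is not full meets no short edge. It also meets no tile without rungs, because such a tile is a triangle with three short sides.

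Form a list of *items*: first the full cells, then the tiles in the order of Lemma 12. Assign each settlement to its cell if that cell is full, and to the tile containing it otherwise. Every settlement covered by $S$ is covered by an owner of its item.

Let $X_j$ consist of the settlements of the first $j$ items. Let $Q_j$ consist of the stations that own an item of index at most $j$ and an item of index at least $j$. There are $O(A)$ cells, and each item has at most five owners. So Lemma 12 gives $|Q_j|=O(A)$.

We check that $X_j$ is $O(A)$-simple. Let $\Pi$ be the set of tiles among the first $j$ items. Inside a cell that is not full, one can pass from tile to tile only across rungs. A settlement of such a cell and its anchor therefore differ in membership of $X_j$ exactly when the segment between them crosses the boundary rungs of $\Pi$ an odd number of times. In Definition 1 we can now take:

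- for $L$, the cells that are not full;
- for $Y$, the cells whose anchor lies in $X_j$;
- for the segments, the straight pieces of the boundary rungs, with unbounded pieces cut off far from $P$.

Each rung has at most three pieces, so there are $O(A)$ segments.

Omit the indices with $X_j=X_{j-1}$, where $X_0=\emptyset$. The remaining pairs $(X_j,Q_j)$, preceded by $(\emptyset,\emptyset)$, form a schedule of width $O(A)$. Each station belongs to $Q_j$ for an interval of indices, so it is paid for at most once. Each settlement covered by $S$ is counted when its item is reached. Thus the schedule dominates $S$, and Lemma 3 completes the proof. □

Taking $P=C$ gives a consequence for unit disk graphs, in which two points are adjacent if their distance is at most 1.

**Corollary 13** *Let a unit disk graph on $n$ vertices be given with its point set. If it has a dominating set of $\gamma$ vertices, then a dominating set of minimum weight can be found in $n^{O(\gamma)}$ time, for any nonnegative integer weights.*

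The lightest dominating set may have far more than $\gamma$ vertices. In general graphs the problem is NP-hard already for $\gamma=1$, as one sees by adding an expensive universal vertex.

## 4 Long Tracks with Small Junctions

We now assume that the sites lie on given straight tracks, and we include the number of tracks in $N$. In the model of [10], tracks end at existing stations, and the settlements served by these stations are removed. Accordingly, we assume that *no track ends at distance less than 1 from a settlement*.

Discard the settlements whose disk meets no track. Call a settlement $p$ *plain* if $D(p)$ meets exactly one track, and *ambiguous* otherwise. For a plain settlement, the intersection is an interval $I_p$. By our assumption, it is a single point or a full chord of $D(p)$.

**Theorem 14** *Under these assumptions, if the ambiguous settlements have extent at most $A$, with $A\ge1$, then the trade-off curve can be computed in $W^{O(1)}N^{O(A)}$ time.*

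Let $\mu(x)$ be the distance from $x$ to the nearest ambiguous settlement, with $\mu=\infty$ if there is none. Let $F$ be the union of the intervals $I_p$. Arbitrarily many tracks may leave a junction, but only a limited length of them can be used by plain settlements.

**Lemma 15** *The part of $F$ on which $\mu\le2$ has length $O(A)$.*

PROOF. Consider the plain settlements whose intervals have positive length and meet $\{\mu\le2\}$. Their disks lie in $\{\mu\le4\}$, which has area $O(A)$.

First take those with $|I_p|\le1$. The triangle $\Delta_p$ with apex $p$ and base $I_p$ has area at least $\sqrt3\,|I_p|/4$. Suppose that $p$ and $p'$ use different tracks. Every point of $I_p$ is closer to $p$ than to $p'$, so the same holds on $\Delta_p$. By symmetry, $\Delta_p$ and $\Delta_{p'}$ are disjoint.

On each track, keep a subfamily of these intervals that has the same union and covers no point more than twice. Each $\Delta_p$ projects orthogonally onto $I_p$, so the remaining triangles cover no point more than twice. The union of these intervals therefore has length $O(A)$.

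Now take the settlements with $|I_p|>1$. Each is within distance $\sqrt3/2$ of its own track and at distance more than 1 from all others. So two of them at distance at most $0.1$ use the same track. Choose a maximal subset with pairwise distances above $0.1$. It has $O(A)$ members. Every interval under consideration lies on the track of some member, within distance $1.1$ of that member. Again the union has length $O(A)$. □

PROOF OF THEOREM 14. If there are ambiguous settlements, then along each track $\mu$ is 1-Lipschitz and consists of polynomially many strictly monotone pieces. By Lemma 15, the number of points of $F$ with $\mu=r$ is $O(A)$ on average over $r\in(1,2)$. This number changes at only polynomially many values of $r$. We can therefore find an $r\in(1,2)$ for which
$$K=\{x\in F:\mu(x)=r\}$$
has size $O(A)$. If there are no ambiguous settlements, any $r$ gives $K=\emptyset$.

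Call a plain settlement *cut* if its interval meets $K$, and *outer* if $\mu>r$ on its whole interval. All other settlements, including the ambiguous ones, are *inner*. Inner settlements can be covered only from sites with $\mu<r$, and outer ones only from sites with $\mu>r$.

Given a solution $S$, take for each point of $K$ the nearest station on each side along its track, if there is one. A station at the point itself counts for both sides. These stations form a set $H$ of size at most $2|K|$, which covers every cut settlement that $S$ covers.

We try all sets $H$ of at most $2|K|$ sites. For each, we record its cost and gain, and we delete the cut settlements and those that $H$ covers. What remains splits into independent instances.

- The inner settlements lie in $\{\mu\le3\}$, so they have extent $O(A)$. Theorem 4 gives their curve.
- The outer settlements give one instance per track. Here we use the recurrence of [10, Lemma 2], keeping a list of undominated pairs for each position of the last station. A station $s'$ placed next after $s$ adds the cost $b_{s'}$ and the demand of the intervals that contain $s'$ but not $s$.

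We add these curves one at a time and discard dominated pairs. Every pair obtained is dominated by an actual solution. For the right $H$, one of them dominates the pair of $S$. □

## 5 Long Strips: The Exponent is Optimal

We reduce from the following problem.

> GRID TILING WITH $\le$
>
> **Instance:** Integers $k,M$ and nonempty sets $G_{i,j}\subseteq\{1,\dots,M\}^2$ for $1\le i,j\le k$.
>
> **Solution:** Pairs $(u_{i,j},v_{i,j})\in G_{i,j}$ with $u_{i,j}\le u_{i+1,j}$ and $v_{i,j}\le v_{i,j+1}$.

Under ETH it has no $f(k)M^{o(k)}$-time algorithm for any computable $f$ [14; 4, Chap. 14]. The usual geometric reductions from it spread $k^2$ gadgets over an area of order $k^2$. In the spirit of [7], we compress them into a thin strip.

**Theorem 16** *Assume ETH. For no computable $f$ can MAX GAIN or MIN COST be solved in $f(A)N^{o(A)}$ time on instances with prescribed sites and extent at most $A$. This holds even with unit costs and demands.*

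PROOF. Put
$$q=40k,\qquad h=\frac{4q}{q^2+1},\qquad g=\frac{q^2-1}{q^2+1}.$$
Then $h<1/(10k)$ and $g^2+h^2/4=1$, so $1-h^2/4\le g\le1-h^2/8$. Put $t=1/(100M^2)$, $\eta=ht^2$ and $\xi=h^2t^3$. These numbers satisfy
$$(M\eta)^2=\xi/100,\qquad M\xi\le h\eta/100,\qquad M\eta\le h/10^4. \tag{1}$$

For each $(u,v)\in G_{i,j}$, create the site $(2i-u\xi,\ jh-v\eta)$. These sites form *group* $(i,j)$, in column $i$ and row $j$. Create three kinds of settlements, where $c$ ranges over $1,\dots,M-1$:

- (a) $(2i+1-h^2/4,\ jh)$, associated with group $(i,j)$;
- (b) $(2i+1-(c+\frac12)\xi,\ jh)$ for $i<k$, associated with groups $(i,j)$ and $(i+1,j)$;
- (c) $(2i+g,\ jh+\frac h2-(c+\frac12)\eta)$ for $j<k$, associated with groups $(i,j)$ and $(i,j+1)$.

*Only associated groups can cover a settlement.* A settlement with index $i$ is out of reach of all columns other than $i$ and $i+1$. Its horizontal distance from any site is at least $1-h^2/4$. Its vertical distance from a site in a row not associated with it is at least $0.99h$, and
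$$(1-h^2/4)^2+(0.99h)^2>1.$$
Also, settlements of kinds (a) and (c) are at horizontal distance at least $1+h^2/8-M\xi>1$ from column $i+1$.

*Kind (a).* By (1), every site of group $(i,j)$ covers the corresponding settlement. So a cover with at most $k^2$ sites takes exactly one site from each group.

*Kind (b).* Let the chosen sites of the two groups have first coordinates $u$ and $u'$. Their horizontal distances from the settlement are
$$1+(u-c-\tfrac12)\xi\qquad\text{and}\qquad 1+(c+\tfrac12-u')\xi.$$
The squared vertical distances are at most $\xi/100$. So the settlement is covered exactly when $u\le c$ or $u'\ge c+1$. This holds for every $c$ exactly when $u\le u'$.

*Kind (c).* Let the chosen sites have second coordinates $v$ and $v'$. Their squared distances from the settlement are
$$1+(v-c-\tfrac12)h\eta\qquad\text{and}\qquad 1+(c+\tfrac12-v')h\eta,$$
each up to an error of at most $3M\xi+(M\eta)^2<h\eta/2$. So the settlement is covered exactly when $v\le c$ or $v'\ge c+1$. This holds for every $c$ exactly when $v\le v'$.

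Thus $k^2$ sites cover all settlements if and only if the grid tiling instance has a solution. The settlements with a given index $i$ fit into one unit disk, so the extent is at most $k$. The coordinates are rationals of polynomial length, and $N=O(k^2M^2)$. The theorem follows. □

Drawing a long vertical track through each site shows that the exponent in Theorem 14 is also optimal, even for parallel tracks with prescribed sites.

The same holds for Corollary 13. Use all sites and settlements as vertices, with weight 1 on the sites and weight $k^2+1$ on the settlements. A dominating set of weight at most $k^2$ is then exactly a cover by $k^2$ sites. The vertices split into $2k$ cliques, so $2k$ of them dominate the graph.

## 6 Open Problems

The following questions are not settled by our results.

- In a square of side $w$, Theorem 4 gives the exponent $O(w^2)$, while Theorem 16 excludes only $o(w)$. What is the right exponent as a function of the side length?
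- Does Theorem 4 extend to the multiple radii model of [10], for a fixed number of radii with bounded ratios? Each radius gives its own order of tiles, and our proof does not make these orders agree.
- Theorem 16 uses prescribed sites. Can the exponent in Theorem 14 be reduced when stations may be built anywhere on the tracks at a uniform cost?
- Lemma 5 and Fact 7 use Euclidean geometry. Is covering by translates of an arbitrary convex body polynomial at bounded extent?
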